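# Recovering Discrete Bayesian Networks from Selection Bias: An Exact Criterion for Every Choice of State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria for selection bias ask whether a quantity is recoverable in every model compatible with a graph. Evans and Didelez (2015) observed that much more is recoverable in almost every model with given finite state spaces, because selection breaks independences that the correct sample weights must restore. We solve this generic recovery problem for all fully measured Bayesian networks, with any state-space sizes and any set of variables driving selection. The dimension of the set of populations consistent with the data equals the largest excess of parameters over visible interactions, taken over subsets of nodes. One maximum flow computes it. We then give necessary and sufficient conditions for a marginal distribution or causal effect to be determined up to finitely many values, and for it to be determined uniquely. The first is decidable in deterministic polynomial time and the second in randomized polynomial time. The results allow unbiased benchmark data on an ancestral set of variables.

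## 1. Introduction

Records often reach an analyst through a filter that depends on their contents. The analyst may know which variables the filter uses without knowing the selection probabilities:

(1) A case-control study samples on a diagnosis whose prevalence is unknown.

(2) A lender keeps records at unknown rates that depend on the risk grade.

(3) A survey loses respondents at several stages, and a census covers only the background variables.

The standard theory is pessimistic about such data. In a fully measured network with no external data, a causal effect is recoverable only if none of the mechanisms it involves is upstream of selection (Bareinboim & Tian, 2015). That theory quantifies over all state spaces and all parameter values, including those that switch edges off.

Evans & Didelez (2015) showed that typical models can behave very differently. Two independent causes of a selected variable become dependent in the sample, and there may be only one reweighting that makes them independent again. Whether this works depends on the graph and on the number of states of each variable. To our knowledge, a necessary and sufficient criterion for general networks has remained open. We provide one:

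- We give an exact formula for the number of degrees of freedom that the biased data leave undetermined.
- We characterize the marginal distributions and causal effects that are determined up to finitely many values, and those that are determined uniquely.
- We give polynomial-time tests for both properties, and show that uniquely determined effects can be estimated at the parametric rate.

For example, suppose all variables have $d\ge3$ states and selection depends on one of them. Then the whole population law is generically recoverable exactly when that variable, or one of its ancestors, has two nonadjacent parents.

## 2. Problem Setting

Let $G$ be a directed acyclic graph on $V$. Node $v$ has states $\{1,\dots,d_v\}$ with $d_v\ge2$, parents $\mathrm{pa}(v)$, and family $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. The population law is
$$P_f(x)=\prod_{v\in V}f_v(x_v\mid x_{\mathrm{pa}(v)}).$$
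The table $f_v$ has $q_v=\prod_{u\in\mathrm{pa}(v)}d_u$ *rows*, one for each parent configuration. We write $f_r$ for the probability vector in row $r$. Let $\Theta$ be the set of strictly positive tables $f$, and let $n=\dim\Theta$.

For a collection $\mathcal C$ of subsets of $V$, let $\mathcal H(\mathcal C)$ be the span of the functions that depend only on $x_K$ for some $K\in\mathcal C$. A unit is selected with unknown probability $s(x)\in(0,1]$, where $\log s\in\mathcal H(\mathcal W)$. The collection $\mathcal W$ is known, contains $\emptyset$, and is closed under taking subsets. Arbitrary selection on a set $W$ corresponds to $\mathcal W=2^W$. Independent stages of selection on $W_1,\dots,W_k$ correspond to $\mathcal W=\bigcup_i2^{W_i}$.

The data consist of the biased law, proportional to $P_f\,s$, and the tables of the nodes in a set $T$, which may be empty. If $T$ is ancestral, knowing these tables is the same as knowing the unbiased law of $x_T$. Put $U=V\setminus T$.

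Tables $f'\in\Theta$ explain the same data, for some admissible $s'$, exactly when
$$f'_v=f_v\ \ (v\in T)\qquad\text{and}\qquad \log P_{f'}-\log P_f\in\mathcal H(\mathcal W).\tag{1}$$
For sufficiency, take $s'$ to be a small multiple of $sP_f/P_{f'}$. We call such an $f'$ a *twin* of $f$. The set of twins does not depend on $s$.

**Definition 1.** A function of $f$ is *generically recoverable* if, for Lebesgue-almost every $f\in\Theta$, it is constant on the twins of $f$. It is *finitely recoverable* if, for almost every $f$, it takes finitely many values on them.

Our targets are causal effects. For disjoint $X,Y\subseteq V$, let $D$ consist of $Y$ and its ancestors in the graph with $X$ deleted. The *effect of $X$ on $Y$* is the array
$$P_f(x_Y\mid\mathrm{do}(x_X))=\sum_{x_{D\setminus Y}}\ \prod_{v\in D}f_v(x_v\mid x_{\mathrm{pa}(v)}).$$
Taking $X=\emptyset$ gives marginal laws and the joint law. Taking $Y=\{v\}$ and $X=\mathrm{pa}(v)$ gives the table $f_v$.

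## 3. Related Work

**Recovery from Selection Bias.** Bareinboim et al. (2014) study recovery of conditional distributions, with and without external data. For fully measured networks, Bareinboim & Tian (2015) show that an effect is recoverable in every model exactly when $D$ contains no ancestor of selection. Later work treats latent confounding and external data (Correa et al., 2019; Tikka et al., 2021), effects within the selected population (Abouei et al., 2024; Chen & Mooij, 2026), and restricted distribution classes (Qiu et al., 2026).

The closest work is that of Evans & Didelez (2015), from whom we take the problem and the idea of identifying selection through constraints on the population. They give dimension conditions for constraints on a margin and analyze particular networks, including the collider in Sec. 4. We allow the selected variables to lie anywhere in any network, and we characterize both finite and unique recovery, effect by effect.

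**Generic Identifiability.** Generic identification is well studied for latent class models (Allman et al., 2009) and linear structural equations (Foygel et al., 2012). Parameter counts need not give the right answer. The three-class model for four binary variables has 14 parameters in a 15-dimensional simplex, yet has dimension 13 (Goodman, 1974).

To show that a suitable count is exact here, we use Rado's (1942) transversal theorem in the manner of Lovász (1977). Our blocks follow Dulmage & Mendelsohn (1958). Our equations form a sparse polynomial system, whose complex solutions are the subject of Bernstein (1975) and Esterov & Gusev (2015). Recovery concerns positive solutions, which we analyze directly.

## 4. Generic Recovery: Counting Parameters on Subsets

**Two Illustrative Examples.** Consider $a\to w\leftarrow b$, with binary variables and selection on $w$. The data reveal the $2\times2$ tables $Q_j=P(x_a,x_b\mid x_w=j)$. The prevalence $t$ must make $a$ and $b$ independent, so
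$$\det\big(tQ_1+(1-t)Q_2\big)=0.$$
This generically leaves at most two values. Both can be admissible. Take two positive product laws that differ in both margins, and place $Q_1,Q_2$ just beyond the ends of the segment joining them. The quadratic then has two simple roots in $(0,1)$, and these persist under perturbation. So finite and unique recovery differ.

Next consider $a\to u\leftarrow b$ and $u\to w$, with $u$ binary, the other variables ternary, and selection on $w$. There are two unknown selection ratios and four independence constraints, which suggests that everything is recoverable. However, the two ratios affect $(a,b)$ only through the binary variable $u$, so one degree of freedom escapes. A correct count must examine subsets of nodes.

### 4.1. Excess

The log-linear interaction of a set $K$ has $c(K)=\prod_{u\in K}(d_u-1)$ coefficients. Selection leaves these unchanged when $K\notin\mathcal W$. For $A\subseteq U$, let $\mathcal K(A)$ be the collection of sets contained in $\mathrm{fa}(v)$ for some $v\in A$.

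**Definition 2** (Excess)**.** The excess of $A\subseteq U$ is
$$\operatorname{ex}(A)=\sum_{v\in A}(d_v-1)q_v-\sum_{K\in\mathcal K(A)\setminus\mathcal W}c(K).$$
Let $\delta=\max_A\operatorname{ex}(A)\ge0$. A set attaining this maximum is *critical*.

The excess is supermodular, so unions and intersections of critical sets are critical. Let $A^-$ and $A^+$ be the smallest and largest critical sets.

**Proposition 1** (Degrees of freedom)**.** *For almost every $f$, the set of twins of $f$ has dimension exactly $\delta$.*

**Proposition 2** (Finite recovery)**.** *The effect of $X$ on $Y$ is finitely recoverable if and only if $D\cap A^-=\emptyset$.*

Thus the only obstruction to finite recovery is a set of tables with more parameters than the visible interactions they affect. In the second example, $\operatorname{ex}(V)=-2$, but $\delta=1$ and $A^-=\{w\}$. The law of $(a,b,u)$ is finitely recoverable and the law of $w$ is not.

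### 4.2. From Finitely Many Solutions to One

Uniqueness depends on ties in the count. Partition $A^+\setminus A^-$ into *blocks*, grouping nodes that belong to the same critical sets. For a block $\beta$, let $A_\beta$ be the smallest critical set containing it.

Let $L^\beta$ be the space of tuples $\eta=(\eta_v)_{v\in\beta}$ of real functions $\eta_v(x_{\mathrm{fa}(v)})$ such that
$$\sum_{v\in\beta}\eta_v\in\mathcal H\big(\mathcal W\cup\mathcal K(A_\beta\setminus\beta)\big).$$
We split $\eta$ into rows $\eta_r$, as we do for tables. Sec. A.2 shows that $\dim L^\beta$ equals the number of rows of $\beta$. Hence the linear map $M^\beta(f):\eta\mapsto(\langle f_r,\eta_r\rangle)_r$ is square.

**Definition 3** (Folded block)**.** A block $\beta$ is *folded* if there are $\eta\in L^\beta$ and real vectors $f_r$, each with coordinate sum one, such that $M^\beta(f)$ is invertible and
$$\eta_r\ne0,\qquad\langle f_r,\exp\eta_r\rangle=1\qquad\text{for every row }r\text{ of }\beta.$$

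Exponentials are entrywise, and the $f_r$ need not be positive. This makes the condition a polynomial identity test (Sec. 5). Define the critical set
$$B=A^-\cup\bigcup_{\beta\text{ folded}}A_\beta.$$

**Proposition 3** (Unique recovery)**.** *The effect of $X$ on $Y$ is generically recoverable if and only if $D\cap B=\emptyset$. Otherwise, every $f$ in some nonempty open subset of $\Theta$ has a twin with a different effect.*

So $B$ plays the role that the ancestors of selection play in the worst-case theory. In the binary collider, the block $\{w\}$ is folded and $B=\{a,b,w\}$.

Counting alone often suffices. Call $A$ *active* if each $u\in A$ has a child in $A$ or satisfies $\{u\}\in\mathcal W$.

**Corollary 4.** *The sets $A^-$ and $B$ are active. In particular, if every nonempty active set has negative excess, then $P_f$ is generically recoverable.*

In the second example, $\{w\}$ is the only active critical set. The law of $(a,b,u)$ is therefore determined uniquely, although all three variables are ancestors of selection.

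## 5. Computation and Estimation

**Proposition 5** (Deciding recoverability)**.** *The number $\delta$, the sets $A^\pm$, the blocks, and the sets $A_\beta$ can be computed in time polynomial in the number of table entries. The set $B$ can be computed in randomized polynomial time.*

**Proposition 6** (Estimation)**.** *Every generically recoverable effect has an estimator, based on $N$ independent biased records and the known tables, whose error is $O_P(N^{-1/2})$ for almost every $f$ and every $s$.*

When $B=\emptyset$, the ratio of the population law to the biased law gives the inverse selection probabilities up to a constant. Any population average can then be estimated by reweighting. Prop. 6 is a statistical guarantee, and we make no claim about the running time of its estimator.

## 6. Case Study: Selection on One Variable

We now specialize to the sampling scheme of a case-control study.

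**Proposition 7.** *Suppose all variables have $d$ states, $T=\emptyset$, and selection depends only on $w$. Then $P_f$ is finitely recoverable if and only if $w$ or one of its ancestors has two nonadjacent parents. If $d\ge3$, the same condition characterizes generic recoverability.*

One such pair of parents suffices, however far upstream it lies. The examples in Sec. 4 show that neither $d\ge3$ nor the equality of the state-space sizes can be dropped.

## 7. Conclusion

For fully measured discrete networks, we have determined which marginal laws and causal effects generically survive selection, for every choice of state spaces. A count on subsets decides finite recovery, and a determinant test resolves the ties. We do not treat latent variables or benchmark margins on nonancestral sets. Both contain the latent class dimension problem, where counting can fail. For conditional effects, our results give a sufficient condition through the corresponding joint effect.

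## A. Omitted Proofs

### A.1. The Row Equations

Let $L$ be the space of tuples $\ell=(\ell_v)_{v\in U}$ of real functions $\ell_v(x_{\mathrm{fa}(v)})$ with $\sum_v\ell_v\in\mathcal H(\mathcal W)$. Write $f'=f\exp\ell$ entrywise, with $f'_v=f_v$ on $T$. By eq. (1), the twins of $f$ correspond to the solutions $\ell\in L$ of
$$\langle f_r,\exp\ell_r\rangle=1\qquad\text{for every row }r\text{ of }U.\tag{2}$$

We study eq. (2) on the affine space $\hat\Theta\supset\Theta$ of *signed* tables, whose rows sum to one but may have entries of any sign. Effects extend to $\hat\Theta$ as polynomials. If $(f,\ell)$ is a solution, then so is its *swap* $(f',-\ell)$.

For a set $J$ of rows of $U$, define
$$L_J=\{\ell\in L:\ell_r=0\text{ for }r\notin J\},\qquad\varepsilon(J)=\dim L_J-|J|.$$
Let $M_J(f):L_J\to\mathbb R^J$ send $\ell$ to $(\langle f_r,\ell_r\rangle)_{r\in J}$. The derivative of the equations indexed by $J$, in the directions $L_J$, is $M_J(f')$. We identify a set of nodes with its set of rows.

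**Lemma A1.** *For node sets, $\varepsilon(A)=\operatorname{ex}(A)$. Over all row sets, the maximum of $\varepsilon$ is $\delta$, and the maximizers are closed under union and intersection. The smallest maximizer is $A^-$, the largest is $A^+$, and the smallest one containing a block $\beta$ is $A_\beta$.*

*Proof.* The indicators $\mathbb I[x_K=\xi]$, with $K\subseteq V$ and $\xi\in\prod_{u\in K}\{2,\dots,d_u\}$, form a basis of all functions of $x$. There are $c(K)$ of them for each $K$. If $\mathcal C$ is closed under subsets, those with $K\in\mathcal C$ span $\mathcal H(\mathcal C)$.

The map $(\ell_v)_{v\in A}\mapsto\sum_v\ell_v$ modulo $\mathcal H(\mathcal W)$ therefore has rank $\sum_{K\in\mathcal K(A)\setminus\mathcal W}c(K)$. Its domain has dimension $\sum_{v\in A}d_vq_v$, and its kernel is $L_A$. This proves the first claim.

Since $L_J\cap L_{J'}=L_{J\cap J'}$ and $L_J+L_{J'}\subseteq L_{J\cup J'}$, the function $\varepsilon$ is supermodular. Its maximizers are thus closed under union and intersection.

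Let $\Gamma$ be the group that relabels the states of each variable separately. It preserves $\mathcal H(\mathcal W)$, and hence $L$ and $\varepsilon$. It acts transitively on the rows of each node, so the invariant row sets are exactly the node sets. The smallest maximizer, the largest maximizer, and the smallest maximizer containing a given node set are each unique, and therefore invariant. They are thus node sets, which gives the remaining claims. □

**Lemma A2.** *For almost every $f$, the kernel of $M_U(f)$ has dimension $\delta$, and $M_A(f)$ is onto for every critical $A$.*

*Proof.* We use Rado's theorem in the following form (Rado, 1942; Perfect, 1969). Let $S_r$, $r\in R$, be finitely many nonempty finite sets of vectors. The largest rank attainable by choosing one vector from each set is
$$\min_{J\subseteq R}\Big(|J|+\dim\operatorname{span}\bigcup_{r\notin J}S_r\Big).$$

Let $S_r\subset L^*$ consist of the coordinate functionals of row $r$. The span above has annihilator $L_J$, so the minimum is $\dim L-\delta$. Choosing one functional from each $S_r$ amounts to making each $f_r$ a point mass. Hence some minor of $M_U(f)$ of order $\dim L-\delta$ is a nonzero polynomial on $\hat\Theta$. The kernel therefore has dimension at most $\delta$ almost everywhere.

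For critical $A$, we have $\ker M_A(f)\subseteq\ker M_U(f)$. Also $\dim\ker M_A(f)\ge\varepsilon(A)=\delta$, with equality exactly when $M_A(f)$ is onto. Both claims follow. □

Let $Z_J$ be the set of solutions $(f,\ell)\in\hat\Theta\times L$ for which $\{r:\ell_r\neq0\}=J$.

**Lemma A3.** *If $Z_J$ is nonempty, it is a manifold of dimension $n+\varepsilon(J)$. A polynomial in $(f,f')$ that is nonzero somewhere on $Z_J$ is nonzero on an open dense subset of $Z_J$.*

*Proof.* A constant row $\ell_r$ satisfies eq. (2) only if it is zero. For a nonconstant row, eq. (2) cuts out an affine hyperplane of signed rows $f_r$. So $Z_J$ is a bundle of affine spaces of dimension $n-|J|$ over the open subset of $L_J$ on which all rows in $J$ are nonconstant.

The space $L_J$ is rational. Choose an integer basis $b_1,\dots,b_k$. For $t_1,\dots,t_k>0$, put $\ell=\sum_i(\log t_i)b_i$, so that the entries of $z=\exp\ell$ are Laurent monomials in $t$. Let $\bar z_r$ be $z_r$ with its coordinate mean subtracted. For $h\in\hat\Theta$, set
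$$f_r=h_r+\frac{1-\langle h_r,z_r\rangle}{\|\bar z_r\|^2}\,\bar z_r\quad(r\in J),\qquad f_r=h_r\quad(r\notin J).\tag{3}$$

On the open set where the denominators are nonzero, this maps $(t,h)$ continuously into $Z_J$. It is onto, as one sees by taking $h=f$. A polynomial in $(f,f')$ pulls back to a rational function of $(t,h)$. If that function is nonzero somewhere, it is nonzero on a dense set, whose image is dense in $Z_J$. □

*Proof of Prop. 1.* The set of twins is semialgebraic, because $\log(f'/f)\in L$ is a system of binomial equations. By Sard's theorem, for almost every $f$, the fiber of each $Z_J$ over $f$ is empty or is a manifold of dimension $\varepsilon(J)\le\delta$. Conversely, $M_{A^-}(f)$ is onto for almost every $f$. The implicit function theorem then gives a $\delta$-dimensional manifold of solutions in $L_{A^-}$ through $\ell=0$. □

This proof has two consequences that we use below. If $\varepsilon(J)<0$, then for almost every $f$ the fiber of $Z_J$ is empty. If $\delta=0$, then almost every $f$ has finitely many twins.

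### A.2. Blocks

Everything above holds for any pair $(U,\mathcal W)$. For $A'\subseteq A\subseteq U$, define the *quotient problem* $A/A'$ by the pair
$$\big(A\setminus A',\ \mathcal W\cup\mathcal K(A')\big).$$
Its space $L$ is the projection of $L_A$ onto the rows of $A\setminus A'$. Its excess function is $C\mapsto\operatorname{ex}(C\cup A')-\operatorname{ex}(A')$. A solution of eq. (2) in $L_A$ projects to a solution of the quotient problem.

Suppose $A'\subsetneq A$ are critical. Choose a block $\beta\subseteq A\setminus A'$ with $A_\beta$ maximal under inclusion. Distinct blocks $\gamma$ have distinct sets $A_\gamma$, so no other block $\gamma\subseteq A\setminus A'$ has $\beta\subseteq A_\gamma$. Thus $A\setminus\beta$ is the union of $A'$ and those sets $A_\gamma$, and is critical. We can therefore pass from $A$ to $A'$ through critical sets by removing one block at a time. Taking $A=A_\beta$ and $A'=A^-$ shows that $A_\beta\setminus\beta$ is critical.

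Call $A_\beta/(A_\beta\setminus\beta)$ the *block problem*. Its space is $L^\beta$. Its only critical sets are $\emptyset$ and $\beta$, both of excess zero. Hence $\dim L^\beta$ is the number of rows of $\beta$.

Whenever $A\supseteq\beta$ and $A\setminus\beta$ are both critical, the projection of $L_A$ onto $\beta$ contains $L^\beta$ and has the same dimension. It therefore equals $L^\beta$.

**Lemma A4.** *If $\beta$ is not folded, then for almost every $f$ the block problem has only the zero solution.*

*Proof.* We work within the block problem. Let $J$ be a minimal nonempty row set with $\varepsilon(J)=0$. By Lemma A1, its images under $\Gamma$ are pairwise equal or disjoint. Their union is a nonempty invariant maximizer, so it is all of $\beta$. Let $J_1,\dots,J_m$ be the distinct images. Since $\dim L_{J_i}=|J_i|$, we have $L^\beta=\bigoplus_iL_{J_i}$. So eq. (2) splits into $m$ separate systems, which are relabelings of one another.

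Suppose a nonnull set of $f$ admits a nonzero solution. By the splitting and by symmetry, a nonnull set admits a nonzero solution in $L_J$. Every nonempty proper subset of $J$ has negative $\varepsilon$, so the projection of $Z_J$ to $\hat\Theta$ has nonnull image. By Sard's theorem, this projection has a regular point. At that point $M_J(f')$ is invertible.

Swap this solution, and copy its rows to each $J_i$ by a relabeling. The result is a solution with every row of $\eta$ nonzero. For it, $M^\beta(f)$ is block diagonal with invertible blocks. Hence $\beta$ is folded. □

### A.3. Constructing Twins

**Lemma A5.** *Let $A=A^-$, or let $A=A_\beta$ for a folded block $\beta$. Then $Z_A$ contains a point at which $M_A(f')$ is onto.*

*Proof.* We first find a solution with $\ell\in L_A$ and $M_A(f')$ onto, where in the second case all rows of $\ell$ in $\beta$ are nonzero. For $A=A^-$, take $\ell=0$ and apply Lemma A2.

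For $A=A_\beta$, put $A'=A\setminus\beta$. By Lemma A2, fix tables on $A'$ for which $M_{A'}(f)$ is onto. Let $\iota:L^\beta\to L_A$ be a linear right inverse of the projection. By the implicit function theorem, for every sufficiently small $\eta\in L^\beta$ there is a small $\zeta\in L_{A'}$ such that $\ell=\iota\eta+\zeta$ solves the equations of $A'$, with $M_{A'}(f')$ still onto.

Now consider the solutions of the block problem with all rows nonzero. Since $\beta$ is folded, swapping shows that $\det M^\beta(f')$ is not identically zero on this set. The set contains points with arbitrarily small $\eta$, because scaling $\eta$ keeps its rows nonconstant. By Lemma A3, it contains a point with $\eta$ sufficiently small and $M^\beta(f')$ invertible. Use that $\eta$ and those tables on $\beta$. Then $M_A(f')$ is block triangular with surjective diagonal blocks, so it is onto.

In either case, the solutions in $\hat\Theta\times L_A$ near our point form a manifold of dimension $n+\delta$. On a small neighborhood, $M_A(f')$ stays onto and the nonzero rows of $\ell$ stay nonzero. Finitely many manifolds of smaller dimension cannot cover this neighborhood. So it meets some $Z_J$ with $J\subseteq A$ and $\varepsilon(J)=\delta$, where $J\supseteq\beta$ in the second case. Lemma A1 forces $J=A$. □

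**Lemma A6.** *Let $A$ be a node set with $Z_A\neq\emptyset$. Then:*

*(i) $A$ is active.*

*(ii) $Z_A$ contains a point with $f\in\Theta$.*

*(iii) If $D\cap A\ne\emptyset$, then $Z_A$ contains a point at which $f$ and $f'$ have different effects.*

*Proof.* (i) Suppose $u\in A$ has no child in $A$ and $\{u\}\notin\mathcal W$. For $\ell\in L_A$, neither $\sum_v\ell_v$ nor any $\ell_v$ with $v\ne u$ depends on $x_u$. So the rows of $\ell_u$ are constant, which contradicts $Z_A\neq\emptyset$.

(ii) Put $g(1)=1$ and $g(j)=-1$ for $j\ne1$. For $u\in A$, define $\lambda^u\in L_A$ by placing $g(x_u)$ at node $u$ and, if $\{u\}\notin\mathcal W$, placing $-g(x_u)$ at one child of $u$ in $A$.

List $A$ in topological order as $u_1,\dots,u_k$, and take $\ell=\sum_i3^i\lambda^{u_i}$. At node $u_i$, the term $3^ig(x_{u_i})$ exceeds the sum of the other terms in absolute value. Every row of $A$ thus has entries of both signs. A strictly positive probability vector satisfying eq. (2) therefore exists for each row.

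(iii) Let $v$ be the last node of $D\cap A$ in a topological order. Choose a directed path in $D$ from $v$ to some $y\in Y$. The nodes after $v$ on this path lie outside $A$, so their tables are unconstrained and shared by $f$ and $f'$. Let each take state 1 if its predecessor on the path has state 1, and state 2 otherwise. Fix $x_X$. For both $f$ and $f'$,
$$P(x_y=1\mid\mathrm{do}(x_X))=P(x_v=1\mid\mathrm{do}(x_X)).\tag{4}$$

Take $(f^0,\ell^0)\in Z_A$ and put $\ell=\ell^0+\tau\lambda^v$. Apart from $v$, this changes $\ell$ on at most one node, a child of $v$ in $A$. That child is outside $D$, and its rows remain nonconstant, so its equations remain solvable. For all remaining nodes off the path, keep the tables $f^0$.

In a row of $v$, write $z=\exp\ell_r$. As $\tau\to\infty$, we have $z(1)\to\infty$ and $z(2)\to0$. Solve eq. (2) with $f_r$ supported on $\{1,2\}$. Then
$$f_r(1)=\frac{1-z(2)}{z(1)-z(2)}\to0,\qquad f'_r(1)=z(1)f_r(1)\to1.$$
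The right side of eq. (4) is a linear combination of these entries. Its coefficients sum to one and do not depend on $\tau$. It therefore tends to 0 under $f$ and to 1 under $f'$. □

### A.4. Proofs of the Criteria

*Proof of Prop. 2.* The quotient problem $U/A^-$ has maximum excess zero. So, for almost every $f$, the tables outside $A^-$ take finitely many values on the twins. If $D\cap A^-=\emptyset$, the effect depends only on those tables.

Now suppose $D\cap A^-\neq\emptyset$. Choose $f^0\in\Theta$ with $M_{A^-}(f^0)$ onto. By the implicit function theorem, a neighborhood of $(f^0,0)$ among the solutions in $\Theta\times L_{A^-}$ is the product of an open set of tables $f$ and a $\delta$-dimensional ball. The center of each ball is $\ell=0$.

If the effect were finitely recoverable, it would be constant on the ball over almost every such $f$. By continuity, $f$ and $f'$ would have equal effects throughout the neighborhood. As in Lemma A5, the neighborhood meets $Z_{A^-}$, and it does so in an open subset of $Z_{A^-}$. This contradicts Lemmas A3 and A6(iii). □

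*Proof of Prop. 3.* In the quotient problem $U/A^+$, the only critical set is $\emptyset$. By Lemma A1, all its nonempty row sets have negative $\varepsilon$. Hence, for almost every $f$, every solution of eq. (2) lies in $L_{A^+}$.

Pass from $A^+$ to $B$ by removing one block at a time, as in Sec. A.2. None of the removed blocks is folded. If all solutions lie in $L_A$ and $\beta$ is removed next, their projections onto $\beta$ solve the block problem. By Lemma A4, these projections vanish for almost every $f$. By induction, for almost every $f$, all solutions lie in $L_B$. This proves sufficiency.

If $D$ meets $B$, it meets a set $A$ of the kind in Lemma A5. By Lemmas A3, A5 and A6(iii), there is an open dense subset of $Z_A$ on which $M_A(f')$ is onto and the two effects differ. By Lemma A6(ii), this subset contains a point $(f,\ell)$ with $f\in\Theta$. The implicit function theorem gives a solution near $\ell$ for all tables near $f$. The effects still differ, by continuity. □

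*Proof of Cor. 4.* By Lemmas A5 and A6(i), $A^-$ is active, and so is $A_\beta$ for each folded $\beta$. Their union $B$ is therefore active. Since $\operatorname{ex}(B)=\delta\ge0$, the stated hypothesis forces $B=\emptyset$. □

*Proof of Prop. 5.* We use the closure network of Picard (1976), with three kinds of arcs:

- from the source to each $v\in U$, with capacity $(d_v-1)q_v$;
- from $v$ to each $K\subseteq\mathrm{fa}(v)$ with $K\notin\mathcal W$, with infinite capacity;
- from each such $K$ to the sink, with capacity $c(K)$.

The network has polynomial size, since $2^{|\mathrm{fa}(v)|}\le d_vq_v$. The cheapest cut whose source side meets $U$ in $A$ has capacity $\sum_{v\in U}(d_v-1)q_v-\operatorname{ex}(A)$. The smallest and largest minimum cuts therefore give $\delta$ and $A^\pm$. Forcing a node of $A^+\setminus A^-$ onto the source side gives the smallest critical set containing it. These sets determine the blocks.

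For a block $\beta$, expand each $\eta_v$ in the indicator basis of Lemma A1. This shows that $L^\beta$ has a basis whose members place one indicator at one node, or place it at one node and its negative at another. All entries are $0$ or $\pm1$.

If some row is constant in every basis vector, then $\beta$ is not folded. Otherwise, substitute eq. (3) into $\det M^\beta(f)$. The block is folded exactly when the resulting rational function is nonzero. Its numerator and denominator have polynomially bounded degree, and it can be evaluated exactly at an integer point in polynomial time. Evaluation at random positive integers from a polynomially large range decides the question with one-sided error (Schwartz, 1980). □

*Proof of Prop. 6.* Expand $\log P_f$ in the indicator basis. Let $\Phi(f)$ list the tables on $T$ and the exponentials of the coefficients with $K\notin\mathcal W$. By Möbius inversion, $\Phi$ is rational. Its fibers are the sets of twins. The listed coefficients are the same for the biased law, so the empirical law gives an estimate $\hat\Phi=\Phi(f)+O_P(N^{-1/2})$.

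Dividing a tangent vector entrywise by $f$ identifies $\ker d\Phi(f)$ with $\ker M_U(f)$. So $\Phi$ has generic rank $n-\delta$, and its semialgebraic image $\mathcal I$ has that dimension.

We use two standard facts (Bochnak et al., 1998). First, $\Phi$ has a semialgebraic right inverse $\sigma:\mathcal I\to\Theta$. Second, outside a closed semialgebraic set of smaller dimension, $\mathcal I$ is a $C^1$ submanifold and $\sigma$ is $C^1$. The preimage of this exceptional set is null, by the rank computation.

Choose a point of $\mathcal I$ whose distance to $\hat\Phi$ is within $1/N$ of the infimum. Apply $\sigma$ and evaluate the effect. For almost every $f$, the result is within $O_P(N^{-1/2})$ of the effect at $\sigma(\Phi(f))$. This is a twin of $f$, so it has the same effect. □

*Proof of Prop. 7.* Say that $v$ *owns* $K$ if $v\in K\subseteq\mathrm{fa}(v)$. By acyclicity, a set has at most one owner. The weights $c(K)$ of the sets owned by $v$ sum to $(d-1)q_v$. Hence, whenever $w\in A$,
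$$\operatorname{ex}(A)=(d-1)-\sum_{\substack{\emptyset\ne K\in\mathcal K(A)\\ K\text{ has no owner in }A}}(d-1)^{|K|}.\tag{5}$$
Let $\mathrm{An}(w)$ consist of $w$ and its ancestors. In a nonempty active set, every node has a directed path to $w$ within the set.

Suppose no node of $\mathrm{An}(w)$ has nonadjacent parents. Then each nonempty $K\in\mathcal K(\mathrm{An}(w))$ is owned by its last node. So $\operatorname{ex}(\mathrm{An}(w))=d-1>0$, and $P_f$ is not finitely recoverable.

Otherwise, the sum in eq. (5) has a term for every nonempty active $A$. If $A=\mathrm{An}(w)$, the nonadjacent pair supplies one. If not, a parent outside $A$ of a node in $A$ supplies one. Thus no active set has positive excess. By Cor. 4, $\delta=0$ and $A^-=\emptyset$, so $P_f$ is finitely recoverable.

Finally, in this second case let $d\ge3$ and suppose $B\ne\emptyset$. Since $\operatorname{ex}(B)=0$, the sum in eq. (5) for $B$ consists of a single singleton $\{u\}$. So $u$ is the only parent outside $B$ of a node in $B$.

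For almost every $f$, a twin differs from $f$ only on $B$. By eq. (1), $\prod_{v\in B}f'_v=\rho(x_w)\prod_{v\in B}f_v$ for some function $\rho$. Summing over $x_B$ gives $H\rho=\mathbf 1$, where $H$ is the $d\times d$ stochastic matrix
$$H_{ij}=\sum_{x_B:\,x_w=j}\ \prod_{v\in B}f_v\Big|_{x_u=i}.$$
Tables that copy $x_u$ along a directed path in $B$ to $w$ make $H$ the identity. So $H$ is invertible for almost every $f$, and then $\rho=\mathbf 1$ and $f'=f$. This contradicts Prop. 3. Hence $B=\emptyset$. □
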